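# Optimal projections of complex matrix pencils: a variational principle and a globally convergent block iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ and $N$ be invertible complex matrices. The optimal projection of Huhtanen and Kotila measures a $k$-dimensional subspace $\mathcal Q$ by the cosines of the principal angles between $M\mathcal Q$ and $N\mathcal Q$. We prove that every local maximizer of this measure is a deflating subspace. Neither normality, diagonalizability nor separation of eigenvalues is assumed. We then study a block iteration which maximizes the projection over a rational Krylov subspace. In exact arithmetic, with this small maximization solved exactly, the angles tend to zero from every starting subspace. The number of steps needed for accuracy $\varepsilon$ is bounded by a polynomial in $\operatorname{cond}(MN^{-1})/\varepsilon$ which depends on $k$ alone. The angles decay quadratically if $MN^{-1}$ is diagonalizable and cubically if it is normal. For $k=1$ the iteration is the restarted maximal linear dependency method, for which we give an explicit bound allowing inexact solves.

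**Keywords** Generalized eigenvalue problem · Deflating subspace · Optimal quotient · Principal angles · Variational principle · Global convergence

**Mathematics Subject Classification** 65F15, 15A22, 90C26

## 1 Introduction

Consider the eigenvalue problem

$$Mx=\lambda Nx \tag{1.1}$$

with $M,N\in\mathbb C^{n\times n}$ possessing no symmetry. A group of $k$ eigenvalues, $1\le k<n$, is represented by a deflating subspace, that is, a $k$-dimensional subspace $\mathcal Q$ with $\dim(M\mathcal Q+N\mathcal Q)=k$. Throughout, $M$ and $N$ are invertible. Any regular pencil can be put in this form by passing to two independent linear combinations of $M$ and $N$, which preserves the deflating subspaces. We write

$$A=MN^{-1},\qquad \kappa=\|A\|\,\|A^{-1}\|.$$

For a standard problem with $M\neq 0$, replacing $M$ by $M+2\|M\|I$ gives $\kappa\le3$.

Huhtanen and Kotila [12] project (1.1) with the subspace which best approximates $M\mathcal Q$ and $N\mathcal Q$ simultaneously. They show that the size of this optimal projection is

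$$k+\sum_{j=1}^k\cos\theta_j, \tag{1.2}$$

where $\theta_j$ are the principal angles between $M\mathcal Q$ and $N\mathcal Q$. The maximum $2k$ is attained exactly at the deflating subspaces. For $k=1$ they base an iteration on increasing (1.2), the maximal linear dependency method, and compare its monotonicity with that of GMRES.

Monotonicity leaves two questions open. The function (1.2) could have false local maxima, and a restarted iteration could stagnate, as restarted GMRES can. We show that neither happens, for any $k$.

First, every local maximum of (1.2) on the complex Grassmannian is global (Theorem 2.2). Thus (1.2) provides general pencils with a variational principle free of traps, a role played for Hermitian matrices by the trace of the Rayleigh quotient [9]. (For variational principles for optimal quotients in the self-adjoint case, see [13].)

Second, a better subspace can always be found by shifted inversion, with the eigenvalues of the optimally projected problem as shifts. This yields Algorithm 1. With exact solves and exact inner maximization, it brings (1.2) within $\varepsilon$ of $2k$ once the number of steps reaches

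$$k\,(2k\kappa/\varepsilon)^{p},$$

where $p$ depends only on $k$ (Theorem 3.1). The dimension, the starting subspace, the eigenvalue gaps and the Jordan structure do not enter.

The classical iterations offer no such guarantee. The Rayleigh quotient iteration has a global theory for normal matrices [15], but it fails on open sets of real nonsymmetric matrices and starting vectors [5]. For its block versions and for Newton-type refinement of invariant subspaces, the convergence theorems are local [1, 3, 8]; see [2] for heuristics improving the global behavior in the symmetric case. The closest result on local extrema is due to Shen [17], who shows that the Rayleigh residual of a single complex vector has no positive local minima. Dense eigensolvers with far better dependence on $\varepsilon$ are known [4, 7]. They first perturb the matrix to control its eigenvector conditioning, and they do not refine a given subspace. We know of no earlier monotone block iteration which converges from every subspace without spectral assumptions.

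The basic device, comparing second variations in directions $\Gamma$ and $i\Gamma$, goes back to Frankel [10]. It exploits positive bisectional curvature, which projective space has and the other Grassmannians lack. Lemma 2.2 overcomes this by showing that the flat directions are never the only ones available. Lemma 3.2 then shows that shifted inversion supplies enough directions, even in degenerate limits.

Section 2 proves the variational principle. Section 3 presents the block iteration and its convergence. Section 4 treats $k=1$ with inexact inversion.

## 2 A variational principle for deflating subspaces

It is convenient to work with $\mathcal X=N\mathcal Q$, so that $M\mathcal Q=A\mathcal X$. Then $\mathcal Q$ is deflating if and only if $\mathcal X$ is invariant under $A$. Maximizing (1.2) means minimizing

$$\psi(\mathcal X)=\sum_{j=1}^k(1-\cos\theta_j).$$

### 2.1 Coordinates attached to the optimal projection

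**Definition 2.1** A *frame* of $\mathcal X$ consists of a unitary matrix $U=[Z\ Z_\perp]$, with $Z\in\mathbb C^{n\times k}$, and a matrix $T\in\mathbb C^{(n-k)\times k}$ with $\|T\|\le1$, such that

$$\mathcal X=\operatorname{ran}(Z-Z_\perp T),\qquad A\mathcal X=\operatorname{ran}(Z+Z_\perp T).$$

Frames exist. Take orthonormal bases $\tilde Z$ of $\mathcal X$ and $\hat Z$ of $A\mathcal X$ with $\hat Z^*\tilde Z=\Sigma=\operatorname{diag}(\cos\theta_j)$, and put

$$Z=(\hat Z+\tilde Z)(2I+2\Sigma)^{-1/2},\qquad Z_\perp T=(\hat Z-\tilde Z)(2I+2\Sigma)^{-1/2}.$$

This $Z$ is the matrix constructed in [12, Section 4].

Fix a frame and set $X=Z-Z_\perp T$. There are matrices $B$, $C$ and $D$ such that

$$U^*AU\begin{bmatrix}I&0\\-T&I\end{bmatrix}=\begin{bmatrix}I&0\\T&I\end{bmatrix}\begin{bmatrix}B&C\\0&D\end{bmatrix},$$

and $B$ is invertible because $A$ is. Equivalently,

$$A(Xa+Z_\perp v)=(X+2Z_\perp T)(Ba+Cv)+Z_\perp Dv \tag{2.1}$$

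for $a\in\mathbb C^k$ and $v\in\mathbb C^{n-k}$.

With $Q=N^{-1}X$ we have $Z^*NQ=I$ and $Z^*MQ=B$. Hence the eigenvalues of $B$ are those of the optimally projected problem. We call them the *optimal Ritz values*. For $k=1$, the number $B$ is the optimal quotient.

Both matrices $Z\pm Z_\perp T$ have the Gram matrix $I+T^*T$, and $(Z-Z_\perp T)^*(Z+Z_\perp T)=I-T^*T\ge0$. Therefore $T^*T$ has the eigenvalues $\tan^2(\theta_j/2)$ and

$$\psi(\mathcal X)=2\operatorname{tr}\big[T^*T(I+T^*T)^{-1}\big]. \tag{2.2}$$

The function $\psi$ need not be differentiable where an angle equals $\pi/2$, so we use a smooth majorant. For $L,S\in\mathbb C^{(n-k)\times k}$ put

$$\Omega(L,S)=\operatorname{tr}\big[S(I+L^*L+S^*S)^{-1}S^*\big]+\operatorname{tr}\big[S^*(I+LL^*+SS^*)^{-1}S\big].$$

**Lemma 2.1** *The principal angles $\vartheta_j$ between the ranges of $X_1=\left[\begin{smallmatrix}I\\L-S\end{smallmatrix}\right]$ and $X_2=\left[\begin{smallmatrix}I\\L+S\end{smallmatrix}\right]$ satisfy $\sum_j(1-\cos\vartheta_j)\le\Omega(L,S)$.*

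*Proof* Let $G=X_1^*X_1+X_2^*X_2=2(I+L^*L+S^*S)$ and take thin QR factorizations $X_iG^{-1/2}=Q_iK_i$. The matrix $K=\left[\begin{smallmatrix}K_1\\K_2\end{smallmatrix}\right]$ has orthonormal columns. So $2K_2K_1^*$, being a block of the unitary matrix $2KK^*-I$, is a contraction. The singular values of $Q_1^*Q_2$ are the $\cos\vartheta_j$, whence

$$\sum_j\cos\vartheta_j\ge2\operatorname{Re}\operatorname{tr}(Q_1^*Q_2K_2K_1^*)=2\operatorname{Re}\operatorname{tr}(G^{-1}X_1^*X_2)=k-4\operatorname{tr}(SG^{-1}S^*).$$

Thus $\sum_j(1-\cos\vartheta_j)$ is at most twice the first term of $\Omega$.

The orthogonal complements are the ranges of $\left[\begin{smallmatrix}-(L\mp S)^*\\I\end{smallmatrix}\right]$. By the CS decomposition [18] they have the same nonzero principal angles. The same argument therefore bounds the sum by twice the second term. Average the two bounds. ∎

The subspaces near $\mathcal X$ are $\mathcal X(\Gamma)=\operatorname{ran}(X+Z_\perp\Gamma)$ with $\Gamma\in\mathbb C^{(n-k)\times k}$ small. By (2.1),

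$$\mathcal X(\Gamma)=\operatorname{ran}U\begin{bmatrix}I\\-T+\Gamma\end{bmatrix},\qquad A\mathcal X(\Gamma)=\operatorname{ran}U\begin{bmatrix}I\\T+\tilde\Gamma\end{bmatrix},\qquad\tilde\Gamma=D\Gamma(B+C\Gamma)^{-1}.$$

Define

$$\Phi(\Gamma)=\Omega\Big(\tfrac12(\tilde\Gamma+\Gamma),\ T+\tfrac12(\tilde\Gamma-\Gamma)\Big).$$

This function is real analytic near $0$. Lemma 2.1 and (2.2) give

$$\psi(\mathcal X(\Gamma))\le\Phi(\Gamma),\qquad\psi(\mathcal X)=\Phi(0). \tag{2.3}$$

Its derivatives involve the matrices

$$E=(I+T^*T)^{-2}T^*,\qquad F=(I+T^*T)^{-1}T^*=T^*(I+TT^*)^{-1}.$$

Both have the same range and kernel as $T^*$. Moreover, $\operatorname{ran}(ET)=\operatorname{ran}E$.

**Proposition 2.1** *The first derivative of $\Phi$ is*

$$\Phi'(0)\Gamma=2\operatorname{Re}\operatorname{tr}\big[(B^{-1}ED-E)\Gamma\big]. \tag{2.4}$$

*If $D\Gamma=\Gamma B$, then for small $t\in\mathbb C$ and some $\gamma\in\mathbb C$ independent of $t$,*

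$$\Phi(t\Gamma)=\Phi(0)+\operatorname{Re}(\gamma t^2)-|t|^2\big(\|\Gamma F\|_F^2+\|F\Gamma\|_F^2\big)+O(|t|^3). \tag{2.5}$$

*Proof* We have $\Omega(0,S)=2k-2\operatorname{tr}(I+S^*S)^{-1}$, and $\Omega$ depends on $L$ only through $L^*L$ and $LL^*$. Expanding the inverses gives

$$\Omega(L,T+S_1)=\Omega(0,T)+4\operatorname{Re}\operatorname{tr}(ES_1)-\|LF\|_F^2-\|FL\|_F^2+O(\|S_1\|^2+\|L\|^4).$$

In general $S_1=\frac12(D\Gamma B^{-1}-\Gamma)+O(\|\Gamma\|^2)$ and $L=O(\|\Gamma\|)$, which gives (2.4). If $D\Gamma=\Gamma B$, then at $t\Gamma$ we have $L=t\Gamma+O(|t|^2)$ and $S_1=-\frac12t^2\Gamma C\Gamma B^{-1}+O(|t|^3)$. This gives (2.5). ∎

### 2.2 Absence of false maxima

To use (2.5) we need a solution of $D\Gamma=\Gamma B$ with $\Gamma E\ne0$ or $E\Gamma\ne0$. For $k=1$ and $T\neq0$, any nonzero solution will do. For $k>1$ both products can vanish.

With the iteration in mind, we also confine the columns of $\Gamma$ to a subspace $\mathcal V$. Recall that the index of an eigenvalue is the size of its largest Jordan block.

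**Definition 2.2** A subspace $\mathcal V\subset\mathbb C^{n-k}$ is *rich* if the following holds for each eigenvalue $\lambda$ of $B$. Let $\nu$ be its index and $D_0=D-\lambda I$. There is a $D$-invariant subspace $\mathcal K\subset\mathcal V$ on which $D_0$ is nilpotent of index $\mu$ (with $\mu=0$ if $\mathcal K=\{0\}$), such that either

1. $\mu\ge\nu$, or
2. $\mu<\nu$, and for each $a\in\mathbb C^k$ there are $r\ge\nu-\mu$ and $v$ with
$$v,\,D_0v,\dots,D_0^{r-1}v\in\mathcal V\quad\text{and}\quad Ta-D_0^rv\in\mathcal K.$$

The whole space $\mathbb C^{n-k}$ is rich. Indeed, let $\mathcal K$ be the root subspace of $D$ at $\lambda$. Then $\mathbb C^{n-k}=\mathcal K+\operatorname{ran}D_0^r$ for every $r$.

**Lemma 2.2** *Suppose $T\ne0$, $\mathcal V$ is rich, and $EDv=BEv$ for all $v\in\mathcal V$. Then $D\Gamma=\Gamma B$ has a solution with $\operatorname{ran}\Gamma\subset\mathcal V$ such that $\Gamma E\ne0$ or $E\Gamma\ne0$.*

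*Proof* Suppose both products vanish for every solution with range in $\mathcal V$. Fix $\lambda$, use the notation of Definition 2.2, and put $B_0=B-\lambda I$ and $j=\min\{\mu,\nu\}$. We claim that

$$\operatorname{ran}E\subset\operatorname{ran}B_0^j\qquad\text{and}\qquad E(\mathcal K\cap\ker D_0^j)=\{0\}. \tag{2.6}$$

This is trivial for $j=0$. For $j\ge1$, let $u\in\mathcal K\cap\ker D_0^j$ and $y^*B_0^j=0$, and form the classical solution (cf. [11, Chapter VIII])

$$\Gamma=\sum_{i=0}^{j-1}D_0^iu\,y^*B_0^{j-1-i}.$$

Indeed, $D\Gamma-\Gamma B=D_0^juy^*-uy^*B_0^j=0$ and $\operatorname{ran}\Gamma\subset\mathcal K$.

Since $j\le\mu$, we can choose $u$ with $D_0^{j-1}u\ne0$. The vectors $D_0^iu$, $0\le i<j$, are then independent, so $\Gamma E=0$ forces $y^*E=0$. As $y$ is arbitrary, the first part of (2.6) follows. Since $j\le\nu$, we can instead choose $y$ with $y^*B_0^{j-1}\ne0$. Then $E\Gamma=0$ forces $Eu=0$, which is the second part.

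If $\mu\ge\nu$, then (2.6) gives $\operatorname{ran}E\subset\operatorname{ran}B_0^\nu$. If $\mu<\nu$, it gives $E\mathcal K=\{0\}$ and $\operatorname{ran}E\subset\operatorname{ran}B_0^\mu$. With $a$, $r$ and $v$ as in Definition 2.2, we then obtain

$$ETa=ED_0^rv=B_0^rEv\in\operatorname{ran}B_0^{r+\mu}\subset\operatorname{ran}B_0^\nu .$$

Because $\operatorname{ran}(ET)=\operatorname{ran}E$, again $\operatorname{ran}E\subset\operatorname{ran}B_0^\nu$.

Now $\operatorname{ran}B_0^\nu$ is the kernel of the spectral projector of $B$ at $\lambda$. So every spectral projector of $B$ annihilates $E$. Hence $E=0$, contradicting $T\ne0$. ∎

**Theorem 2.1** *Suppose $\psi(\mathcal X)>0$ and $\mathcal V$ is rich. There is $\Gamma$ with $\operatorname{ran}\Gamma\subset\mathcal V$ such that either $\Phi'(0)\Gamma<0$, or $\Phi'(0)\Gamma=0$ and $\Phi''(0)[\Gamma,\Gamma]<0$. In particular, $\psi(\mathcal X(t\Gamma))<\psi(\mathcal X)$ for all small $t>0$.*

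*Proof* If the first alternative fails, then (2.4) vanishes for $\Gamma=va^*$ with any $v\in\mathcal V$ and $a\in\mathbb C^k$. This means that $EDv=BEv$ on $\mathcal V$.

Take $\Gamma$ from Lemma 2.2. Since $E$ and $F$ have the same range and kernel, $\|\Gamma F\|_F^2+\|F\Gamma\|_F^2>0$. Replacing $\Gamma$ by $i\Gamma$ if necessary, we may assume $\operatorname{Re}\gamma\le0$ in (2.5). This gives the second alternative. The last claim follows from (2.3). ∎

We can now state the variational principle.

**Theorem 2.2** *Let $M,N\in\mathbb C^{n\times n}$ be invertible and regard (1.2) as a function on $\mathrm{Gr}_k(\mathbb C^n)$.*

1. *Every local maximizer is a deflating subspace, and hence a global maximizer.*
2. *Where all $\theta_j<\pi/2$, the function is real analytic. At each of its critical points there which is not deflating, the Hessian has a positive eigenvalue.*
3. *For any $c<2k$, each connected component of the set where (1.2) exceeds $c$ contains a deflating subspace.*

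*Proof* The map $\mathcal Q\mapsto N\mathcal Q$ is an analytic diffeomorphism, so we may argue with $\psi$. The first claim is Theorem 2.1 with $\mathcal V=\mathbb C^{n-k}$.

For the second, the sum of the singular values is a real analytic function on invertible matrices. By (2.3), the function $\Phi(\Gamma)-\psi(\mathcal X(\Gamma))$ has a minimum at $0$. So the first derivatives of its two terms agree there, and the Hessian of $\psi$ is at most that of $\Phi$. Now apply Theorem 2.1.

For the third, the component is open and (1.2) equals $c$ on its boundary. The maximum over its closure is therefore attained at a local maximizer inside it. ∎

*Example 2.1* The theorem fails over the reals, and it fails on general subspaces of $\mathbb C^n$. Let $N=I$ and let $M\in\mathbb R^{3\times3}$ be the direct sum of $-1$ and a rotation by $\vartheta\in(0,\pi/2)$, the rotation acting on $\operatorname{span}\{e_1,e_2\}$. If a unit vector $q$ is real, or lies in the complex span of $e_1$ and $e_3$, then

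$$\cos\theta_1=\big|(1-|q_3|^2)\cos\vartheta-|q_3|^2\big|.$$

In both settings $e_1$ is a local maximizer, although $e_3$ does better. Invertibility cannot simply be dropped either. For $M=\operatorname{diag}(1,0)$ and $N=\operatorname{diag}(0,1)$, the angle is $\pi/2$ wherever it is defined.

## 3 A block maximal linear dependency method

Example 2.1 shows that the search space must be chosen with care. We take a block rational Krylov subspace (cf. [16]) whose poles are the optimal Ritz values.

---

**Algorithm 1** Block maximal linear dependency method for (1.1)

1. Read invertible $M$ and $N$, a $k$-dimensional subspace $\mathcal Q=\operatorname{ran}Q$ and a tolerance $\varepsilon$.
2. Stop if $\psi(N\mathcal Q)\le\varepsilon$.
3. Compute $Z$ and the eigenvalues of the pencil $(Z^*MQ,\,Z^*NQ)$.
4. For each distinct eigenvalue $\lambda$, of algebraic multiplicity $m$, set $\mathcal P_0(\lambda)=\{0\}$ and
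$$\mathcal P_i(\lambda)=\{x:(M-\lambda N)x\in N(\mathcal Q+\mathcal P_{i-1}(\lambda))\},\qquad i=1,\dots,km.$$
5. Let $\mathcal P$ be the sum of $\mathcal Q$ and all these subspaces.
6. Replace $\mathcal Q$ by a $k$-dimensional subspace of $\mathcal P$ maximizing (1.2), and return to line 2.

---

Unless a shift is exactly an eigenvalue of (1.1), a step needs at most $k$ factorizations and $k^3$ solves, and $\dim\mathcal P\le k+k^3$. After orthogonalizations, line 6 is then a problem whose size depends on $k$ only.

For $k=1$, with optimal quotient $l$, the vector $z=Z$ is a multiple of $(M-lN)q+2lNq$. Hence $\mathcal P=\operatorname{span}\{q,(M-lN)^{-1}z\}$, and we recover [12, Algorithm 4] restarted after every step.

### 3.1 Global convergence

The search space does not depend continuously on $\mathcal Q$, since shifts can coalesce or approach eigenvalues. We therefore extract from it a structure which survives passage to the limit. Fix a frame and let $\chi$ be the characteristic polynomial of $B$.

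**Definition 3.1** Matrices $Y\in\mathbb C^{n\times k^3}$ and $H\in\mathbb C^{k^3\times k^3}$ form a *chain pair* if

- (a) $\operatorname{ran}(AY-YH)\subset\mathcal X$;
- (b) $\chi(H)^k=0$ and $H$ has the characteristic polynomial $\chi^{k^2}$;
- (c) $\sum_{i=0}^{k^2-1}(YH^i)^*YH^i=I$.

Condition (c) is the normalization used for minimal invariant pairs [14].

**Lemma 3.1** *There is a chain pair with $\operatorname{ran}Y\subset N\mathcal P$.*

*Proof* Let $\lambda$ be an eigenvalue of $B$ of multiplicity $m$ and put $d=km$. Consider the sequences $(y_0,\dots,y_{d-1})$ in $\mathbb C^n$ satisfying

$$(A-\lambda I)y_i-y_{i+1}\in\mathcal X\quad(0\le i<d),\qquad y_d=0 .$$

They form a space of dimension at least $nd-(n-k)d=kd$. This space is invariant under the left shift $J$, so it has a $J$-invariant subspace of dimension exactly $kd$. On that subspace let $H_\lambda=\lambda I+J$, and let $Y_\lambda$ map a sequence to $y_0$. Then $\operatorname{ran}Y_\lambda\subset N\mathcal P_d(\lambda)$.

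Let $H$ be the direct sum of the $H_\lambda$, and let $Y$ act as $Y_\lambda$ on each summand. Conditions (a) and (b) hold.

The vectors $h$ with $YH^ih=0$ for all $i$ form an $H$-invariant subspace, which splits along the summands. It is trivial, because $Y_\lambda J^i$ returns $y_i$. Since $\chi^k$ has degree $k^2$ and annihilates $H$, the sum in (c) is positive definite. A change of basis turns it into the identity. ∎

**Lemma 3.2** *Let $(Y,H)$ be any chain pair and $\mathcal S=\mathcal X+\operatorname{ran}Y$. Either $\mathcal S$ contains a $k$-dimensional invariant subspace of $A$, or $\mathcal V=\{v:Z_\perp v\in\mathcal S\}$ is rich.*

*Proof* Assume the first alternative fails. Then every invariant subspace contained in $\mathcal S$ has dimension at most $k-1$.

Write $Y=XY_1+Z_\perp V$ and $AY-YH=XG$, so that $\mathcal V=\operatorname{ran}V$. By (2.1),

$$DV-VH=TW,\qquad W=-2(BY_1+CV). \tag{3.1}$$

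As $B$ is invertible, $Vh=0$ and $Wh=0$ together imply $Yh=0$.

Fix an eigenvalue $\lambda$ of $B$, with multiplicity $m$ and index $\nu$. Put $d=km$, $H_0=H-\lambda I$ and $D_0=D-\lambda I$. By (b), the root subspace $\mathcal H$ of $H$ at $\lambda$ has dimension $kd$, and $H_0^d$ vanishes on it. Consider the map

$$\Lambda:\mathcal H\to(\mathbb C^k)^d,\qquad\Lambda h=(Wh,\,WH_0h,\dots,WH_0^{d-1}h),$$

between spaces of equal dimension. Let $\mathcal N=\ker\Lambda$ and $s=\dim\mathcal N$.

The subspace $\mathcal N$ is $H$-invariant, and $DV=VH$ on it. If $h\in\mathcal N$ and $Vh=0$, then $VH^ih=0$ and $WH^ih=0$ for all $i$, so $h=0$ by (c). Thus $V$ is injective on $\mathcal N$, and so is $Y$.

Set $\mathcal K=V\mathcal N\subset\mathcal V$. This subspace is $D$-invariant, and $D_0$ has the same nilpotency index $\mu$ on $\mathcal K$ as $H_0$ has on $\mathcal N$. If $\mu\ge\nu$, nothing more is required at $\lambda$. So suppose $\mu<\nu\le m$.

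We first bound $s$. The vectors $h\in\mathcal N$ with $GH_0^ih=0$ for $0\le i<\mu$ form an $H$-invariant subspace of dimension at least $s-k\mu$. On it $AY=YH$, so $Y$ maps it injectively onto an invariant subspace of $A$ inside $\mathcal S$. Hence $s-k\mu\le k-1$, and

$$r:=d-s\ \ge\ k(m-\mu-1)+1\ \ge\ m-\mu\ \ge\ \nu-\mu .$$

The range of $\Lambda$ has codimension $s$ and is invariant under the left shift of $(\mathbb C^k)^d$. The shift induces a nilpotent map on the $s$-dimensional quotient space, so its $s$th power maps $(\mathbb C^k)^d$ into $\operatorname{ran}\Lambda$. Thus $\operatorname{ran}\Lambda$ contains every sequence whose last $s$ entries vanish.

Given $a\in\mathbb C^k$, we can therefore choose $h\in\mathcal H$ with $WH_0^{r-1}h=a$ and $WH_0^ih=0$ for $i\ne r-1$. Put $v_i=VH_0^ih\in\mathcal V$. By (3.1),

$$v_i=D_0^iv_0\quad(0\le i<r),\qquad D_0^rv_0-Ta=v_r .$$

Since $H_0^rh\in\mathcal N$, we have $v_r\in\mathcal K$. This is the second condition of Definition 2.2. ∎

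In either case, if $\psi(\mathcal X)>0$, then $\mathcal S$ contains a strictly better subspace; in the rich case this is Theorem 2.1. The next theorem makes the gain uniform.

We use two facts from [6, Chapter 2]. A function defined by a first-order formula in real polynomial inequalities is semialgebraic (Tarski–Seidenberg). A real semialgebraic function on a half-line $[x_0,\infty)$ is bounded by a power of $x$ for all large $x$.

**Theorem 3.1** *For each $k$ there is $p\ge1$ with the following property. For every $n>k$, all invertible $M,N\in\mathbb C^{n\times n}$ and every $k$-dimensional $\mathcal Q$, the values $\psi$ and $\psi_+$ before and after a step of Algorithm 1 satisfy*

$$\psi_+\le\psi-\Big(\frac{\psi}{2k\kappa}\Big)^p. \tag{3.2}$$

*Consequently, from any starting subspace, $\psi\le\varepsilon$ once the number of steps reaches $k(2k\kappa/\varepsilon)^p$.*

*Proof* Scaling $M$ changes neither $\psi$ nor $\mathcal P$, so assume that the singular values of $A$ lie in $[1,\kappa]$. For a frame and a chain pair, with $\mathcal S=\mathcal X+\operatorname{ran}Y$, define the gain

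$$\Delta=\psi(\mathcal X)-\min\{\psi(\mathcal X'):\mathcal X'\subset\mathcal S,\ \dim\mathcal X'=k\}.$$

By Lemma 3.1 it suffices to bound $\Delta$ from below when $\psi>0$.

We first remove the dependence on $n$. By (a), $\mathcal S+A\mathcal S=\mathcal S+A\mathcal X$, which has dimension at most $n_0=k^3+2k$. Identify this space isometrically with a subspace of $\mathbb C^{n_0}$. Define $A'$ on $\mathbb C^{n_0}$ to agree with $A$ on $\mathcal S$ and to map $\mathcal S^\perp$ isometrically onto $(A\mathcal S)^\perp$. Its singular values lie in $[1,\kappa]$.

The columns of $Z$ and $Z_\perp T$ lie in $\mathcal X+A\mathcal X$. Completing $Z$ to a unitary matrix of order $n_0$ thus gives a frame for $A'$ with the same $X$ and $B$. The pair $(Y,H)$ remains a chain pair, and $\psi$ is unchanged on subspaces of $\mathcal S$. So we may assume $n=n_0$.

For $x\ge2$, let $\mathcal D(x)$ be the set of all $(A,U,T,Y,H)$ in dimension $n_0$ such that

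- the singular values of $A$ lie in $[1,x]$;
- $(U,T)$ is a frame of a subspace $\mathcal X$ with $\psi(\mathcal X)\ge1/x$;
- $(Y,H)$ is a chain pair for this frame.

This set is nonempty, as a unitary $A$ with $A\mathcal X\perp\mathcal X$ shows, and it is closed.

It is also bounded. By (c), the matrix $O$ with block rows $YH^i$, $0\le i<k^2$, has orthonormal columns. By (b), $OH=\mathcal CO$, where $\mathcal C$ is the block companion matrix of $\chi^k$. Hence $\|Y\|\le1$ and $\|H\|\le\|\mathcal C\|$, and $\mathcal C$ is bounded because $B=Z^*AX$ is.

On $\mathcal D(x)$ the gain is positive, by Lemma 3.2 and Theorem 2.1. It is also lower semicontinuous. Indeed, a minimizing subspace has the form $\operatorname{ran}([X\ Y]K)$ with $[X\ Y]K$ of full column rank $k$, and the same $K$ gives a nearby competitor for nearby data. So $\Delta$ has a positive minimum $\delta(x)$ on the compact set $\mathcal D(x)$.

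The sets $\mathcal D(x)$, the function $\psi$ and the gain have first-order descriptions involving only $k$ and $x$. Thus $1/\delta$ is a nondecreasing semialgebraic function on $[2,\infty)$ determined by $k$. It follows that $1/\delta(x)\le x^p$ for all $x\ge2$, with some $p=p(k)\ge1$.

Since $\psi\le k$, the number $x=2k\kappa/\psi$ is at least $\max\{2,\kappa,1/\psi\}$. Our data therefore belong to $\mathcal D(x)$, and (3.2) follows. The last claim holds because initially $\psi\le k$. ∎

**Corollary 3.1** *Run Algorithm 1 with $\varepsilon=0$. Either it stops at a deflating subspace, or all the principal angles tend to zero and every limit point of the iterates is a deflating subspace.*

Small angles mean a small backward error. With $P_{\mathcal Q}$ and $P_{N\mathcal Q}$ denoting orthogonal projectors, $\mathcal Q$ is exactly deflating once $(I-P_{N\mathcal Q})MP_{\mathcal Q}$ is subtracted from $M$. This perturbation has norm at most $\|M\|\max_j\sin\theta_j\le\|M\|\sqrt{2\psi}$.

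### 3.2 Asymptotic speed

Put $\eta=\sqrt\psi$. By (2.2), $\eta$ is comparable to $\|T\|_F$ and to the largest principal angle.

**Theorem 3.2** *If $MN^{-1}$ is diagonalizable, the steps of Algorithm 1 satisfy $\eta_+\le c\,\eta^2$. If $MN^{-1}$ is normal, they satisfy $\eta_+\le c\,\eta^3$. Here $c$ depends on $M$, $N$ and $k$, and multiple eigenvalues are allowed.*

*Proof* Since $\eta_+\le\eta$, we may assume that $\eta$ is small. Let $A=\sum_\lambda\lambda P_\lambda$ be the spectral decomposition, and fix disjoint closed discs centered at the distinct eigenvalues.

The singular values of $X$ lie in $[1,\sqrt2]$, and

$$R:=AX-XB=2Z_\perp TB=O(\eta).$$

Hence $(\zeta I-B)^{-1}$ is uniformly bounded for $\zeta$ outside the open discs. By the Bauer–Fike theorem [18], each eigenvalue of $B$ is within $O(\eta)$ of a center.

Let $\Pi_\lambda$ be the spectral projector of $B$ for the disc around $\lambda$. Integrating

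$$(\zeta I-A)^{-1}X-X(\zeta I-B)^{-1}=(\zeta I-A)^{-1}R(\zeta I-B)^{-1}$$

over its boundary gives $P_\lambda X-X\Pi_\lambda=O(\eta)$.

Whenever $\Pi_\lambda\ne0$, let $X_\lambda$ be $X$ times an orthonormal basis of $\operatorname{ran}\Pi_\lambda$. Then $X_\lambda=P_\lambda X_\lambda+O(\eta)$. Pick an eigenvalue $l$ of $B$ in this disc and set

$$\hat X_\lambda=P_\lambda X_\lambda+\sum_{\lambda'\ne\lambda}\frac{\lambda-l}{\lambda'-l}\,P_{\lambda'}X_\lambda=P_\lambda X_\lambda+O(\eta\,|\lambda-l|). \tag{3.3}$$

Since $(A-lI)\hat X_\lambda=(\lambda-l)X_\lambda$, the columns of $\hat X_\lambda$ lie in $N\mathcal P$.

The blocks $P_\lambda X_\lambda$ lie in distinct eigenspaces and have smallest singular value at least $1-O(\eta)$. Together they form a uniformly well-conditioned basis of a $k$-dimensional invariant subspace. By (3.3), the span of the $\hat X_\lambda$ is within $O(\eta^2)$ of this subspace, and so is its image under $A$. The optimality in line 6 gives $\eta_+=O(\eta^2)$.

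Suppose $A$ is normal. Let $Ba=la$ with $\|a\|=1$, and put $x=Xa$. Then $(A-lI)x=2lZ_\perp Ta$ and $P_\lambda x=Za+O(\eta)$. As $P_\lambda$ is an orthogonal projector and $Z^*Z_\perp=0$,

$$(\lambda-l)\|P_\lambda x\|^2=2l\,(P_\lambda x)^*Z_\perp Ta=O(\eta^2).$$

So the error in (3.3) is $O(\eta^3)$. ∎

Exact maximization might move between neighborhoods of different deflating subspaces. If the eigenvalues are simple, this is easily prevented. For small $\eta$, the subspace (3.3) then results from one step of inverse iteration on each optimal Ritz vector. Accept this candidate in line 6 whenever it is defined and halves $\psi$. The bound (3.2) is preserved, and eventually the candidate is always accepted. Each step then moves the subspace by $O(\eta)$, so the iterates converge to a single deflating subspace.

## 4 A single vector with inexact inversion

For $k=1$ the compactness argument can be replaced by a direct computation, which also tolerates errors in the solves. Let $q$ be the current vector, let $z=Z$ and $l=B$ come from a frame of $\operatorname{span}\{Nq\}$, and put $\tau=\tan(\theta_1/2)$. The following applies to [12, Algorithm 4] with any restart length.

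**Theorem 4.1** *Let $M$ and $N$ be invertible. Suppose each step finds $\hat q$ with*

$$\|(M-lN)\hat q-z\|\le\frac{\tau}{3\kappa}$$

*and then maximizes (1.2) over a complex subspace containing $q$ and $\hat q$. Then, from any starting vector, $\tau\le11\kappa^2/\sqrt j$ after $j\ge1$ steps.*

If no such $\hat q$ exists, then $l$ is an exact eigenvalue and a null vector of $M-lN$ finishes the computation.

*Proof* Assume $\tau>0$. Scale $q$ so that $x=Nq=z-r$ and $Ax=l(z+r)$, where $r=Z_\perp T$ has norm $\tau$. Put $A_\pm=(A\pm lI)/(2l)$ and $y=2lN\hat q$. Then

$$A_-x=r,\qquad A_+x=z,\qquad A_-y=z+e,\qquad\|e\|\le\tau/(3\kappa).$$

Let $w=A_+y-r$ and $g=\|w\|$. From $A_+-A_-=I$ and $A_++A_-=A/l$ we get $y+x=w-e$ and $A(y-x)=l(w+e)$. Thus

$$2x=(w-e)-lA^{-1}(w+e).$$

Since $\|x\|\ge1$ and $|l|\le\|A\|$, it follows that $g+\|e\|\ge2/(1+\kappa)\ge1/\kappa$. Hence

$$g\ge\frac2{3\kappa},\qquad\|e\|\le\frac{\tau g}2. \tag{4.1}$$

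For $|t|<1$ let $x_t=x+ty$ and

$$a=(A_+-tA_-)x_t=z+tw-t^2(z+e),\qquad b=(A_--tA_+)x_t=r+te-t^2(w+r).$$

Then $a-b=(1+t)x_t$ and $a+b=(1-t)Ax_t/l$. If $\|b\|<\|a\|$, the angle between these two vectors has cosine at least $(\|a\|^2-\|b\|^2)/(\|a\|^2+\|b\|^2)$. The new value $\tau_+$ therefore satisfies $\tau_+^2\|a\|^2\le\|b\|^2$. The same holds if $\|b\|\ge\|a\|$, because $\tau_+\le1$.

Average this inequality over the circle $|t|^2=u$. The cross terms vanish, and (4.1) gives

$$\tau_+^2(1+ug^2)\le\tau^2+\tfrac14u\tau^2g^2+u^2(g+\tau)^2.$$

Choose $u=3\tau^2g^2/(8(g+\tau)^2)<1$ and put $\sigma=ug^2$. Then

$$\tau_+^2\le\tau^2\,\frac{1+5\sigma/8}{1+\sigma},\qquad\sigma\ge\frac{3\tau^2}8\Big(\frac{g^2}{g+1}\Big)^2\ge\frac{2\tau^2}{75\kappa^4}.$$

The first bound decreases in $\sigma$, so we may insert the second. Unless $\tau_+=0$, this yields $\tau_+^{-2}\ge\tau^{-2}+1/(102\kappa^4)$. Summing over the steps proves the claim. ∎

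## Conclusions

For complex pencils with invertible coefficients, the optimal projection turns the computation of deflating subspaces into a maximization problem without false local maxima. Shifted inversion at the optimal Ritz values always increases it, unless the subspace is already deflating. The resulting block iteration drives the principal angles to zero from every start, within a number of steps bounded independently of the order of the matrices.

The results have limits. They assume exact arithmetic and the global solution of a small nonconvex problem at each step. For $k>1$ the exponent $p$ is shown to exist but is not computed, and we do not know whether fewer than $k^3$ solves per step would suffice. The variational principle does not single out a part of the spectrum, and we have not tested the iteration numerically.
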